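# Best Arm Identification: The Price of Using Only d Moments

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how much of the difficulty of identifying the $m$ best of $K$ arms with bounded rewards is captured by the first $d\ge2$ moments of the arms. We prove that the optimal fixed-confidence complexities of two instances with the same first $d$ moments can differ by a factor $1+\Theta(K/d^2)$, and by no more. For means and variances ($d=2$) and $m=1$, the factor is $(1/2+o(1))K$. Thus order $\sqrt K$ moments are necessary and sufficient to determine the complexity up to a constant. As the error probability tends to zero, this worst-case loss is suffered by every algorithm that stops by separating per-arm confidence bounds computed from $d$ empirical moments. A loss of order $K/d^2$ also affects every fixed-budget guarantee expressed through $d$ moments. Finally, we give a variant of UGapE that uses $d$ empirical moments and loses a factor $O(1+K/d^2)$ in both settings. Its fixed-budget version is tuned with the complexity.

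## 1 Introduction

In *best arm(s) identification*, a forecaster samples $K$ unknown distributions in order to find the $m$ with the largest means. As an example, consider an operator who compares $K$ configurations of a service. Almost every request receives a nearly perfect score, and the averages are driven by rare incidents of varying severity. The variances are tiny compared with the range of the scores, so confidence bounds that use the variance are much tighter than those that use only the range. The operator may then ask whether recording third and fourth moments would help, and how many moments would be enough.

This question comes from the UGapE meta-algorithm of Gabillon, Ghavamzadeh and Lazaric [9]. They use one arm-selection strategy in two settings and analyze it with Hoeffding and with empirical Bernstein intervals. They also point out that higher moments can be incorporated in the same way. We determine how far this can go. The relevant earlier work is as follows.

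**Fixed budget.** Audibert et al. [3] and Carpentier & Locatelli [5] proved upper and lower bounds in terms of the gaps $\Delta_k$. The variance version of UGapE has a complexity of order $\sum_k(\sigma_k^2/\Delta_k^2+1/\Delta_k)$. Barrier et al. [4] gave bounds for nonparametric models that depend on the entire reward distributions.

**Fixed confidence.** Lu et al. [15] showed that, for all sufficiently small gaps and variances, *some* instance with these parameters requires the variance complexity above. The benchmark for an individual instance is its characteristic time $H^*$ [10, 1]. For bounded rewards, $m=1$ and distinct means, Jourdan et al. [13] attain it asymptotically within a factor of two, using the full empirical distributions.

The closest work to ours is by Honda & Takemura [12], on cumulative regret. They built an index from $d$ empirical moments and proved, without a rate, that it converges to the optimal index as $d\to\infty$. They also asked whether other policies based on the same moments can do better. Ryu & Bhatt [18] used polynomial minorants of the logarithm to construct confidence sequences. Limits of moment information were recently studied for search [16] and for stochastic optimization [8]. To our knowledge, the loss caused by using only $d$ moments in best arm identification has not been determined, even for $d=2$.

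We consider exact identification with rewards in $[0,1]$ and $d\ge2$, and write $M=\max(m,K-m)$. Our contributions are the following.

**Algorithm.** In Section 3 we build confidence bounds from Chebyshev polynomials and use them in a variant of UGapE. Its complexity in both settings is at most $25\,(1+4(M+2)/d^2)\,H^*$. The guarantees are non-asymptotic. As in [9], the fixed-budget version needs to know the complexity.

**Lower bounds.** In Section 4.3 we show that every fixed-budget complexity that depends only on $d$ moments is at least $\frac{M}{48d^2}H^*$ on some instance. In Section 4.4 we prove an asymptotic lower bound, on every instance, for all algorithms that stop by separating valid $d$-moment confidence bounds.

**Problem complexity.** In Section 4.5 we show that the largest ratio $\rho$ between the characteristic times of two instances with the same $d$ moments satisfies
$$1+\frac{M}{4d^2}\ <\ \rho\ \le\ 1+\frac{4(M+2)}{d^2}.$$
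We also identify the limit of $\rho/M$ as $K\to\infty$ for every $d$.

**Extensions.** In Appendix B we give a rate for the convergence theorem of [12].

## 2 Problem Formulation

Let $\mathcal P$ be the set of distributions on $[0,1]$. We write $\mu(P)$ for the mean of $P$ and $\delta_x$ for the point mass at $x$. Fix $1\le m<K$. An *instance* is a tuple $\nu=(\nu_1,\dots,\nu_K)\in\mathcal P^K$ whose means $\mu_k$ determine a unique set $S^*$ of $m$ best arms. The $s$-th pull of arm $k$ returns an independent sample $X_k(s)\sim\nu_k$. The forecaster returns a set $\Omega$ and is correct if $\Omega=S^*$. Throughout, $d\ge2$ and
$$M=\max(m,K-m),\qquad \omega_d=\tan^2\frac{\pi}{2d}\le\frac4{d^2},\qquad R=1+(M+2)\,\omega_d .$$

An allocation $N\in(0,\infty)^K$ is *feasible* for $\nu$ if, for all $i\in S^*$ and $j\notin S^*$,
$$N_i\,\mathrm{KL}(\nu_i,P)+N_j\,\mathrm{KL}(\nu_j,Q)\ge1\quad\text{for all }P,Q\in\mathcal P\text{ with }\mu(P)\le\mu(Q).\tag{1}$$
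The *characteristic time* $H^*(\nu)$ is the infimum of $\bar N=\sum_kN_k$ over feasible allocations. It is finite by Pinsker's inequality. It is at least $1$, as one sees by taking $P=(\nu_i+\delta_0)/2$ and $Q=(\nu_j+\delta_1)/2$. By the standard change of measure [10], an algorithm with error at most $\delta$ on all instances needs $H^*(\nu)\log\frac1{2.4\delta}$ pulls in expectation on $\nu$.

Two distributions are *twins* if their first $d$ moments agree. Two instances are twins, written $\nu\sim\nu'$, if this holds arm by arm. We define
$$H_d(\nu)=\sup_{\nu'\sim\nu}H^*(\nu'),\qquad \rho=\rho(K,m,d)=\sup_\nu\frac{H_d(\nu)}{H^*(\nu)} .$$
So $H_d$ is the smallest upper bound on $H^*$ that depends only on $d$ moments, and $\rho$ is its worst-case looseness.

The reflection $x\mapsto1-x$ exchanges $m$ with $K-m$ and preserves twins, divergences and $H^*$. An increasing affine change of the reward range also preserves them.

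**Fixed budget.** The forecaster makes at most $n$ pulls. We call a positive function $H$ of the instance *attainable* if, for every $h>0$, there are forecasters (depending on $h$ and $n$) such that
$$\limsup_{n\to\infty}\tfrac1n\log\mathbb P_\nu(\Omega\ne S^*)\le-1/h\qquad\text{for all }\nu\text{ with }H(\nu)\le h .$$
The fixed-budget guarantees of [9] have this form.

**Fixed confidence.** The forecaster receives $\delta$ and stops after $\widetilde n$ pulls. A function $L$ of the first $d$ empirical moments of $s$ samples is a *valid lower bound* if $P^{\otimes s}(L>\mu(P))\le\delta$ for all $P\in\mathcal P$. Valid upper bounds are defined symmetrically.

A *$d$-moment forecaster* may sample in any way. It may return $\Omega$ only if, for all $i\in\Omega$ and $j\notin\Omega$, some valid lower bound for arm $i$ is at least some valid upper bound for arm $j$. Each bound may be evaluated on any initial segment of that arm's observed samples. This class contains UGapE, LUCB [14] and racing algorithms, run with accuracy $\epsilon=0$ and any valid intervals based on $d$ moments.

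## 3 Moment-based Gap Exploration Algorithm

In this section we describe the algorithm, which we call MGapE. For $z>0$, let
$$\ell_z(u)=z\log(1+u/z)=u-\int_0^u\frac{v}{z+v}\,dv,\qquad z^+=z+\omega_d(1+z),$$
with $\ell_z(-z)=-\infty$. Note that $\ell_z(u)$ is nondecreasing in $z$. The optimal index for bounded rewards is built from averages of these functions [11]. The next lemma shows that a polynomial can replace $\ell_z$ at the cost of increasing $z$ to $z^+$.

**Lemma 1.** *For every $z>0$ there is a polynomial $p_z$ of degree at most $d$ such that $\ell_z\le p_z\le\ell_{z^+}$ on $[-z,1]$.*

*Proof.* Let $C_d$ be the Chebyshev polynomial of degree $d$, and set
$$\chi(u)=\tfrac12\Big(1-C_d\Big(1-2\,\frac{u+z^+}{1+z^+}\Big)\Big).$$
If $\frac{u+z^+}{1+z^+}=\sin^2\phi$, then $\chi(u)=\sin^2(d\phi)$. Hence $0\le\chi\le1$ on $[-z^+,1]$ and $\chi(-z^+)=0$. Since $\frac{z^+-z}{1+z^+}=\frac{\omega_d}{1+\omega_d}=\sin^2\frac\pi{2d}$, we also have $\chi(-z)=1$. Therefore
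$$q(u)=\frac{1-\chi(u)}{z+u}+\frac{\chi(u)}{z^++u}=\frac1{z+u}-\frac{(z^+-z)\,\chi(u)}{(z+u)(z^++u)}$$
is a polynomial. The second expression shows that its degree is at most $d-2$. The first shows that $\frac1{z^++u}\le q(u)\le\frac1{z+u}$ on $(-z,1]$. It remains to take $p_z(u)=u-\int_0^uv\,q(v)\,dv$. □

Given samples $X(1),\dots,X(s)$ of an arm and an exploration level $a_s>0$, we use the lower confidence bound
$$\sup_{z>0,\ 0\le x\le\min(z,1)}\Big\{x+\frac1s\sum_{r=1}^sp_z\big(X(r)-x\big)-\frac{z^+a_s}{s}\Big\}.\tag{2}$$
This is a bound in the style of Catoni [6] that depends only on the first $d$ empirical moments. The upper bound is one minus the value of Eq. 2 for the samples $1-X(r)$. Let $L_k$ be the largest lower bound and $U_k$ the smallest upper bound computed so far for arm $k$. The two versions of the algorithm use
$$\text{MGapEb: }\ a_s=a,\qquad\qquad\text{MGapEc: }\ a_s=\log\frac{4K(s+1)}\delta .$$

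> **MGapE.** Pull each arm once, then repeat:
>
> 1. Let $B_k$ be the $m$-th largest of $(U_i)_{i\ne k}$, minus $L_k$. Let $J$ consist of $m$ arms with the smallest $B_k$.
> 2. Let $l=\arg\min_{i\in J}L_i$ and $u=\arg\max_{j\notin J}U_j$.
> 3. If $L_l>U_u$, return $J$. MGapEb also returns $J$ if fewer than two pulls remain.
> 4. Pull both $l$ and $u$, and update their bounds.

Figure 1: The MGapE algorithm for fixed budget (MGapEb) and fixed confidence (MGapEc).

The indices $B_k$ and the choice of $J$, $l$ and $u$ are those of UGapE. UGapE then pulls the arm with the wider interval. We pull both arms, as LUCB does, so that no comparison of widths is needed.

## 4 Theoretical Analysis

We first analyze the part of the algorithm that is common to both settings and construct the instances used in the lower bounds. We then treat the two settings in turn, and finally determine $\rho$. For a distribution $\pi$ and $z>0$, define
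$$F^-_\pi(z)=\inf_{P}\{\mu(P)+z\,\mathrm{KL}(\pi,P)\},\qquad F^+_\pi(z)=\sup_{Q}\{\mu(Q)-z\,\mathrm{KL}(\pi,Q)\}.$$
The first is nondecreasing in $z$, the second is nonincreasing, and $F^-_\pi\le\mu(\pi)\le F^+_\pi$. Lemmas 5 and 6 in Appendix A relate them to $\ell_z$ and to Eq. 1.

For an allocation $N$, let $N_k^\circ$ be the largest $N_{k'}$ over the arms $k'$ such that exactly one of $k,k'$ is in $S^*$. Then
$$\sum_k(N_k+N_k^\circ)=\bar N+m\max_{j\notin S^*}N_j+(K-m)\max_{i\in S^*}N_i\le(M+1)\bar N.\tag{3}$$

### 4.1 Analysis of the Arm-Selection Strategy

Let $\mathcal E$ be the event that the confidence bounds of every arm enclose its mean at every sample size $s$. Here $s\le n$ for MGapEb, and $s$ is unrestricted for MGapEc. The next proof is the mixture argument of [7, 2].

**Lemma 2.** $\mathbb P(\mathcal E^c)\le2K\sup_s(s+1)e^{-a_s}$.

*Proof.* Suppose that Eq. 2 exceeds the mean $\mu$. By Lemma 1, for some $z$ and $x$, and with $b=z^+-x>0$,
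$$\sum_{r\le s}\log\frac{b+X(r)}{z^+}>a_s+s\,\frac{\mu-x}{z^+}\ge a_s+s\log\frac{b+\mu}{z^+}.$$
This has probability zero if $\mu=0$. Otherwise, it says that $W_s(\lambda)=\prod_{r\le s}(1-\lambda+\lambda X(r)/\mu)$ exceeds $e^{a_s}$ at $\lambda=\mu/(b+\mu)$.

Now $W_s$ is a nonnegative combination of the functions $\binom sr\lambda^r(1-\lambda)^{s-r}$. Each is at most $1$ on $[0,1]$ and has integral $1/(s+1)$. Hence $\int_0^1W_s>e^{a_s}/(s+1)$. This integral is a nonnegative martingale with mean one. We conclude by Ville's inequality and a union bound over arms and sides. □

**Lemma 3.** *Let $n$ be an integer and $a>0$, with $a_s\le a$ for all $s\le n$ and $n\ge25RH^*a$. Then on $\mathcal E$, outside an event of probability at most $Ke^{-a}$, MGapE returns $S^*$ within $n$ pulls.*

*Proof.* Fix a feasible $N$ with $\bar N\le\frac{25}{24}H^*$.

**Step 1: A common threshold.** For $i\in S^*$ and $j\notin S^*$, Lemma 6(b) gives $\theta_{ij}\le N_i+N_j$ such that
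$$F^-_{\nu_i}(N_i/\theta_{ij})-\tfrac1{2\theta_{ij}}\ \ge\ F^+_{\nu_j}(N_j/\theta_{ij})+\tfrac1{2\theta_{ij}}.$$
For each $i$, maximize the left side over $j$. For each $j$, minimize the right side over $i$. Each of the maxima is at least each of the minima. So there are $c$ and $\theta_k\le N_k+N_k^\circ\le\bar N$ such that
$$F^-_{\nu_i}(N_i/\theta_i)\ge c+\tfrac1{2\theta_i}\quad(i\in S^*),\qquad F^+_{\nu_j}(N_j/\theta_j)\le c-\tfrac1{2\theta_j}\quad(j\notin S^*).\tag{4}$$
In particular, $\mu_j<c<\mu_i$. We call $i\in S^*$ *settled* if $L_i>c$, and $j\notin S^*$ *settled* if $U_j<c$. A settled arm stays settled.

**Step 2: On $\mathcal E$, if $l$ and $u$ are both settled, the algorithm stops.**

*Case 1: $l\in S^*$.* Every arm of $J$ has $L_k>c$, so $J=S^*$. Then $u\notin S^*$ and $L_l>c>U_u$.

*Case 2: $u\notin S^*$.* This is symmetric to Case 1.

*Case 3: $l\notin S^*$ and $u\in S^*$.* Then $L_l\le U_l<c<L_u\le U_u$. This gives $B_u<B_l$, which contradicts the choice of $J$.

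**Step 3: The time to settle one arm.** Consider $k\in S^*$; the other arms are handled by reflection. Put
$$z=N_k/\theta_k,\qquad\zeta=2z,\qquad\lambda=\theta_k/(4\bar N).$$
Then $\lambda\le\frac14$ and $\lambda+\frac1\zeta\le\frac3{4z}$. For $0\le v\le1$,
$$(1+v/\zeta)^{1+\lambda\zeta}\le(1+v/\zeta)e^{\lambda v}\le1+e^{1/4}\big(\lambda+\tfrac1\zeta\big)v\le1+v/z .$$
For $-z<v\le0$, Bernoulli's inequality gives $(1+v/\zeta)^{1+\lambda\zeta}\ge1+v/z$. Taking reciprocals and integrating from $0$, we obtain
$$e^{-\lambda\ell_\zeta(v)}\le1-\lambda\ell_z(v)\qquad\text{for }-z\le v\le1.\tag{5}$$

Let $x\in[0,\min(z,1)]$ be given by Lemma 5(b) for $\nu_k$ and $z$, and let $G_r=x-c+\ell_\zeta(X_k(r)-x)$. Then
$$\mathbb E\,e^{-\lambda G_r}\overset{\text{(a)}}\le\exp\big(-\lambda(F^-_{\nu_k}(z)-c)\big)\overset{\text{(b)}}\le e^{-1/(8\bar N)}.$$
**(a)** follows from Eq. 5, the inequality $1-y\le e^{-y}$ and the choice of $x$. **(b)** follows from Eq. 4.

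Let $\tau_k$ be the first $s$ with $G_1+\dots+G_s>\zeta^+a$. If $\tau_k\le n$, then Eq. 2 and $p_\zeta\ge\ell_\zeta$ show that arm $k$ is settled after $\tau_k$ pulls.

The process $\exp\big(s/(8\bar N)-\lambda\sum_{r\le s}G_r\big)$ is a supermartingale, and $G_r\le z+\zeta\log(1+1/\zeta)$. Write $n_k=N_k/\bar N$, so that $1/\zeta\le1/(2n_k)$. Optional stopping at $\min(\tau_k,s)$, followed by $s\to\infty$, gives
$$\log\mathbb E\,e^{\tau_k/(8\bar N)}\le a\,\frac{2(1+\omega_d)N_k+\omega_d\theta_k}{4\bar N}+\frac{n_k}4+\frac{n_k}2\log\Big(1+\frac1{2n_k}\Big).$$

**Step 4: Summing over arms.** The $\tau_k$ are independent, since each depends only on the reward sequence of its own arm. By Eq. 3 and Jensen's inequality,
$$\log\mathbb E\,e^{\sum_k\tau_k/(8\bar N)}\le a\,\frac{2+(M+3)\omega_d}{4}+\frac14+\frac12\log\Big(1+\frac K2\Big)\le\frac{Ra}2+\log K .$$
By Markov's inequality, $\sum_k\tau_k\le12R\bar Na\le n/2$ with probability at least $1-Ke^{-a}$.

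By Step 2, every round that does not stop pulls an unsettled arm. So $L_l>U_u$ holds after at most $K+2\sum_k(\tau_k-1)\le n$ pulls. On $\mathcal E$, this inequality implies $J=S^*$. □

### 4.2 Construction of Easy and Hard Twins

By reflection we may assume $m=M$ in the constructions. We work on the reward range $[-\eta,1]$ for a small $\eta>0$, which can be rescaled to $[0,1]$.

For a finitely supported measure $w$ on $(0,1]$ and a small $\kappa>0$, let $\pi_w$ be the distribution with mass $\kappa\,w(y)/y$ at each $y>0$ and its remaining mass at $0$. Its $r$-th moment is $\kappa\sum_yw(y)y^{r-1}$.

We call $(w,w')$ an *$(\eta,\gamma)$-pair* if $w$ and $w'$ have the same moments of orders $0,\dots,d-1$, and
$$w(\eta^2)\ge1,\qquad f:=\sum_yw'(y)\frac{\ell_\gamma(y)}y\le1-\eta .$$
Then $\pi_w$ and $\pi_{w'}$ are twins. The first gets at least $\kappa$ of its mean from very small, comparatively frequent rewards, so this part of the mean is cheap to certify. Indeed, Lemma 5(a) gives
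$$F^-_{\pi_w}(\eta)\ge\frac{\kappa}{\eta^2}\ell_\eta(\eta^2)\ge\kappa(1-\eta),\qquad F^-_{\delta_x}(x+\eta)\ge x,\qquad F^+_{\delta_x}(1-x)\le x.\tag{6}$$

The second twin is close to a distribution with a small mean. Let $w''(y)=w'(y)\frac\gamma{\gamma+y}$ and $e=\sum_yw''(y)$; in Eq. 7 and its applications, $e$ denotes this sum. Then $\mu(\pi_{w''})=\kappa e$, and $e<f$ because $\log(1+v)>v/(1+v)$ for $v>0$.

In $\mathrm{KL}(\pi_{w'},\pi_{w''})$, the positive atoms contribute $\kappa f/\gamma$. The atom at $0$ contributes a negative amount, equal to $-\kappa e/\gamma+O(\kappa^2)$. Hence
$$\mathrm{KL}(\pi_{w'},\pi_{w''})\le\frac{\kappa f}\gamma,\qquad\mathrm{KL}(\pi_{w'},\pi_{w''})=\kappa\,\frac{f-e}\gamma+O(\kappa^2).\tag{7}$$

In all our instances, arms $m+2,\dots,K$ (if any) are *fillers* with distribution $\delta_{-\eta}$. We always fix $\eta$ and then let $\kappa\to0$. By Eq. 6 and Lemma 6(a) with $g=\eta$, all the constraints involving fillers can be met by adding $O(1)$ to the allocation.

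**Lemma 4.** *Let $w_\alpha=\sum_{j=1}^d\delta_{\sin^2(\alpha+j\pi/d)}$. Its moments of orders $0,\dots,d-1$ do not depend on $\alpha$. For $\gamma=1/(4d^2)$ and all small $\eta$, the measures $w=w_{\arcsin\eta}$ and $w'=w_{\pi/(2d)}$ form an $(\eta,\gamma)$-pair with $f\le0.85$ and $e\le1/4$.*

*Proof.* For $r<d$, $\sin^{2r}\phi$ is a trigonometric polynomial of degree less than $d$ in $2\phi$. This proves the first claim. The term $j=d$ gives $w(\eta^2)\ge1$.

Let $y_1,\dots,y_d$ be the atoms of $w'$, with multiplicity. The numbers $1-2y_j$ are the roots of $1+C_d$. So for $g=\sinh^2\phi$, the product $\prod_j(g+y_j)$ is proportional to $1+C_d(1+2g)=2\cosh^2(d\phi)$. Logarithmic differentiation gives
$$\sum_j\frac g{g+y_j}=d\tanh\phi\,\tanh(d\phi)\le\min\big(d\sqrt g,\ d^2g\big).$$
Taking $g=\gamma$ gives $e\le1/4$. Since $\ell_\gamma(y)/y=\int_0^1\frac{\gamma/s}{\gamma/s+y}\,ds$, we also get
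$$f\le\int_0^1\min\Big(\frac1{2\sqrt s},\frac1{4s}\Big)ds=\frac12+\frac{\log4}4<0.85.\qquad\square$$

### 4.3 Bounds for the Fixed-Budget Setting

**Theorem 1.** *If $n\ge K$ and $0<a\le\frac n{25RH^*}$, then MGapEb satisfies*
$$\mathbb P(\Omega\ne S^*)\le K(2n+3)\exp(-a).$$

*Proof.* Add the probabilities in Lemmas 2 and 3. □

With $\lceil2\sqrt{K+1}\,\rceil$ moments we have $R\le2$, so $50H^*$ is attainable. Consequently, for every $d$, the function $50H_d$ is attainable and depends only on $d$ moments. By Theorem 5 below, it is at most $50RH^*$. The next result shows that the factor $K/d^2$ in this bound is unavoidable.

**Theorem 2.** *If $H$ is attainable and depends only on the first $d$ moments of the arms, then $H(\nu)\ge\frac M{48d^2}H^*(\nu)$ for some instance $\nu$.*

*Proof.* We use the pair of Lemma 4. In the instance $\nu^0$, arms $1,\dots,m$ have distribution $\pi_{w'}$, arm $m+1$ has distribution $\delta_{\kappa/2}$, and the rest are fillers. For $1\le i\le m$, the instance $\nu^i$ replaces arm $i$ by $\pi_{w''}$, which removes it from the best set. For $0\le i\le m$, let $\widetilde\nu^i$ be the twin of $\nu^i$ in which every $\pi_{w'}$ is replaced by $\pi_w$.

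**Step 1: $H^*(\widetilde\nu^i)\le14/\kappa$ for all $i$, if $\eta$ and then $\kappa$ are small enough.** Eq. 6 and Lemma 6(a) give
$$H^*(\widetilde\nu^0)\le\frac{1+m\eta}{\kappa(1/2-\eta)}+O(1).$$
For $i\ge1$, each of the $m$ best arms of $\widetilde\nu^i$ has $F^-(\eta+\kappa/2)\ge\kappa/2$. By Lemma 5(a) and convexity,
$$F^+_{\pi_{w''}}(2)\le-2\,\mathbb E_{\pi_{w''}}\log(1-X/2)\le(2\log2)\,\mu(\pi_{w''})\le0.35\,\kappa .$$
So Lemma 6(a) gives $H^*(\widetilde\nu^i)\le\frac{2+m(\eta+\kappa/2)}{0.15\,\kappa}+O(1)$.

**Step 2: Change of measure.** Let $\Lambda=\max_iH(\widetilde\nu^i)/H^*(\widetilde\nu^i)$, which we may assume finite, and let $h=14\Lambda/\kappa$. Then $H(\nu^i)=H(\widetilde\nu^i)\le h$ for all $i$.

Consider the forecasters associated with $h$. Under $\nu^0$, some arm $i\le m$ is pulled at most $n/m$ times in expectation. By Eq. 7 and the Bretagnolle–Huber inequality, the error probabilities on $\nu^0$ and $\nu^i$ sum to at least $\frac12\exp(-3.4\,d^2\kappa\,n/m)$. Letting $n\to\infty$ gives $1/h\le3.4\,d^2\kappa/m$. Hence $\Lambda\ge m/(48d^2)$. □

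### 4.4 Bounds for the Fixed-Confidence Setting

**Theorem 3.** *Let $n$ be any integer with $n\ge25RH^*\log\frac{4K(n+1)}\delta$. Then MGapEc satisfies*
$$\mathbb P\big(\Omega=S^*\text{ and }\widetilde n\le n\big)\ge1-\delta .$$

*Proof.* Lemma 2 gives $\mathbb P(\mathcal E^c)\le\delta/2$. Apply Lemma 3 with $a=a_n$, for which $K\exp(-a)\le\delta/2$. □

The smallest such $n$ is $O\big(RH^*\log(KH^*/\delta)\big)$. We now show that a $d$-moment forecaster pays for the hardest twin of the instance it faces. No regularity of its confidence bounds is assumed. This answers an analogue, for identification by confidence bounds, of the question in [12].

**Theorem 4.** *For every family of $d$-moment forecasters indexed by $\delta$, every instance $\nu$, and every $h<H_d(\nu)$,*
$$\lim_{\delta\to0}\mathbb P_\nu\big(\Omega=S^*\text{ and }\widetilde n\le h\log(1/\delta)\big)=0 .$$

*Proof.* Choose a twin $\nu'$ with $H^*(\nu')>h$. Run all the forecasters on the same reward sequences. Fix a realization on which the conclusion of Lemma 7 holds for every arm.

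**Step 1: A limit on all valid bounds.** Fix an arm $k$, a distribution $P$, a number $N>0$ with $N\,\mathrm{KL}(\nu_k',P)<1$, and $\beta\in(0,1/2)$. We claim that, for all small $\delta$ and all $s\le N\log(1/\delta)$, every valid lower bound evaluated on the first $s$ samples of arm $k$ is at most $\mu(P)+2\beta$. Likewise, every valid upper bound is at least $\mu(P)-2\beta$.

By validity, it suffices to find $P_s$ with $|\mu(P_s)-\mu(P)|\le2\beta$ under which the observed vector of empirical moments has probability greater than $\delta$.

For $s\ge s_0$, take $\widehat\pi_s$ and $P_s$ from Lemma 7. By the method of types, $s$ samples from $P_s$ have empirical distribution $\widehat\pi_s$ with probability at least
$$(s+1)^{-r}\exp\big(-s\,\mathrm{KL}(\widehat\pi_s,P_s)\big)\ge\big(1+N\log(1/\delta)\big)^{-r}\,\delta^{\,N\,\mathrm{KL}(\nu_k',P)} .$$
This exceeds $\delta$ when $\delta$ is small.

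For $s<s_0$, let $P_s$ be the mixture of $P$, with weight $1-\beta$, and the observed empirical distribution, with weight $\beta$. The observed sample then has probability at least $(\beta/s_0)^{s_0}$, which also exceeds $\delta$ when $\delta$ is small.

**Step 2: Contradiction.** Suppose that the event in the theorem occurs along a sequence $\delta\to0$. Along a subsequence, the numbers of pulls divided by $\log(1/\delta)$ converge. So there is a positive allocation $N$ with $\bar N<H^*(\nu')$ such that, eventually, each arm $k$ is pulled at most $N_k\log(1/\delta)$ times.

This $N$ is not feasible for $\nu'$, so Eq. 1 fails for $\nu'$ and some $i,j,P,Q$. Mixing a little of $\delta_0$ into $P$ and of $\delta_1$ into $Q$, we may assume $\mu(P)<\mu(Q)$. Apply Step 1 to arms $i$ and $j$ with $4\beta<\mu(Q)-\mu(P)$. Every available lower bound for $i$ is then smaller than every available upper bound for $j$, so $S^*$ cannot be returned.

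Thus, along any sequence $\delta\to0$, the indicator of the event tends to zero almost surely. Dominated convergence completes the proof. □

### 4.5 Problem Complexity

It remains to determine how large $H_d/H^*$ can be. The answer is governed by an extremal problem for polynomials:
$$\gamma_d=\inf\big\{\gamma>0:\ \text{some polynomial }p\text{ of degree}\le d\text{ has }p'(0)=1\text{ and }0\le p\le\ell_\gamma\text{ on }[0,1]\big\}.$$
We call such a polynomial *$\gamma$-admissible*.

**Theorem 5.** *For all $1\le m<K$ and $d\ge2$,*
$$1+M\gamma_d\ \le\ \rho\ \le\ 1+(M+2)\tan^2\frac\pi{2d}.$$
*For fixed $d$, $\rho/M\to\gamma_d$ as $K\to\infty$, uniformly in $m$. Moreover, $\gamma_d>\frac1{4d^2}$ and $\gamma_2=\frac12$.*

*Proof.* **Step 1: Upper bound.** Suppose that $A,\gamma>0$ have the following property: for every $z>0$, some polynomial $p$ of degree at most $d$ satisfies $\ell_z\le p\le\ell_{Az+\gamma}$ on $[-z,1]$. We show that
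$$\rho\le A+(M+1)\gamma.\tag{8}$$
For twins $\pi,\pi'$, and with $x$ from Lemma 5(b),
$$F^-_{\pi'}(Az+\gamma)\overset{\text{(a)}}\ge x+\mathbb E_{\pi'}\,p(X-x)\overset{\text{(b)}}=x+\mathbb E_\pi\,p(X-x)\overset{\text{(c)}}\ge F^-_\pi(z).$$
**(a)** uses Lemma 5(a) and $p\le\ell_{Az+\gamma}$, **(b)** uses the equality of moments, and **(c)** uses $p\ge\ell_z$. By reflection, $F^+_{\pi'}(Az+\gamma)\le F^+_\pi(z)$.

Let $N$ be feasible for $\nu$, let $\nu'\sim\nu$, and set $N'_k=AN_k+\gamma(N_k+N_k^\circ)$. For a pair $(i,j)$, take $\theta\le N_i+N_j$ from Lemma 6(b). Then $N_k'/\theta\ge AN_k/\theta+\gamma$ for $k\in\{i,j\}$, and therefore
$$F^-_{\nu'_i}(N_i'/\theta)-F^+_{\nu'_j}(N_j'/\theta)\ge1/\theta .$$
By Lemma 6(a), $N'$ is feasible for $\nu'$. Eq. 8 now follows from Eq. 3. Lemma 1 allows $A=1+\omega_d$ and $\gamma=\omega_d$, which gives $\rho\le R$.

**Step 2: An $(\eta,\gamma)$-pair gives $\rho\ge(1+M\gamma)/(1+M\eta)$.** We use the notation of Section 4.2, with $m=M$. Put $D=(f-e)/\gamma>0$ and $\xi=e-D/m$. In the instance $\nu$, arms $1,\dots,m$ have distribution $\pi_w$, arm $m+1$ has distribution $\delta_{\kappa\xi}$, and the rest are fillers. Its twin $\nu'$ has $\pi_{w'}$ in place of $\pi_w$.

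We have $1-\eta-\xi\ge f-\xi=D(\gamma+1/m)$. So Eq. 6 and Lemma 6(a) give
$$H^*(\nu)\le\frac{1+m\eta}{\kappa D(\gamma+1/m)}+O(1).$$

For $\nu'$, apply Eq. 1 to the pair $(i,m+1)$. Take $P=\pi_{w''}$, and let $Q$ be the mixture of $\delta_{\kappa\xi}$ and $\delta_1$ with mean $\kappa e$. Then $\mathrm{KL}(\delta_{\kappa\xi},Q)=\kappa D/m+O(\kappa^2)$. Together with Eq. 7, this shows that every feasible allocation satisfies
$$N_i+\frac{N_{m+1}}m\ge\frac{1-O(\kappa)}{\kappa D}.$$
Summing over $i\le m$ gives $H^*(\nu')\ge(1-O(\kappa))\,m/(\kappa D)$. The claim follows by letting $\kappa\to0$.

**Step 3: Pairs exist for every $\gamma<\gamma_d$.** We use the duality between polynomial approximation and moment matching, as in [19]. For a finite $Y\subset(0,1]$ with $|Y|\ge d$, let $\mathcal Q_Y$ be the set of polynomials $q$ of degree at most $d-1$ with $0\le q(y)\le\ell_\gamma(y)/y$ on $Y$. This is a nonempty compact polytope.

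Suppose that every $\mathcal Q_Y$ contained some $q$ with $q(0)\ge1$. By compactness, one such $q$ would satisfy the constraints on all of $(0,1]$. Then $q(0)=1$ by continuity, and $yq(y)$ would be $\gamma$-admissible, which is impossible. So for some $Y$ we have $\max_{\mathcal Q_Y}q(0)<1$. It follows that $\max_{\mathcal Q_Y}q(\eta^2)\le1-\eta$ for all small $\eta$.

Linear programming duality gives nonnegative weights $w',w_0$ on $Y$ with $\sum_yw'(y)\ell_\gamma(y)/y\le1-\eta$ and
$$q(\eta^2)=\sum_y\big(w'(y)-w_0(y)\big)q(y)\qquad\text{whenever }\deg q\le d-1 .$$
Thus $(w_0+\delta_{\eta^2},w')$ is an $(\eta,\gamma)$-pair. Letting $\eta\to0$ and $\gamma\uparrow\gamma_d$ in Step 2 proves the lower bound.

**Step 4: The limit.** Let $\gamma>\gamma_0>\gamma_d$, and let $p_0(u)=u-u^2r(u)$ be $\gamma_0$-admissible. Write $\ell_z(u)=u-u^2\varphi_z(u)$, where $\varphi_z(u)=\int_0^1\frac{s\,ds}{z+su}$. Then $\varphi_\gamma<\varphi_{\gamma_0}\le r$ on $[0,1]$, and $r(u)\le1/u$ on $(0,1]$. By continuity, there is $\beta\in(0,\gamma)$ with $\varphi_\gamma\le r-\beta$ on $[-\beta,1]$.

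Choose $u_0\in(0,1)$ with $1/(4u_0)\ge\max_{[-\beta,1]}r$. For $z\le\min(u_0,\beta)$ and $-z<u\le u_0$, we have $\varphi_z(u)\ge1/(4u_0)\ge r(u)$. On $[u_0,1]$, $\varphi_z(u)\to1/u$ uniformly as $z\to0$. Hence there is $z_0>0$ such that, for all $z\le z_0$,
$$\ell_z(u)\le p_0(u)+\beta u^2\le\ell_\gamma(u)\qquad\text{on }[-z,1].$$
For $z>z_0$ we use Lemma 1, noting that $z^+\le Az$ with $A=1+\omega_d+\omega_d/z_0$. So Eq. 8 holds with this $A$, which does not depend on $K$ or $m$. Therefore $\limsup\rho/M\le\gamma$, and we let $\gamma\downarrow\gamma_d$.

**Step 5: The value of $\gamma_d$.** Let $p$ be $\gamma$-admissible and $q(y)=p(y)/y$. In the notation of Lemma 4, comparing $\alpha=0$ with $\alpha=\pi/(2d)$ gives
$$1=q(0)\le\sum_{j=1}^dq\big(\sin^2(j\pi/d)\big)=\int q\,dw_{\pi/(2d)}\le\int\frac{\ell_\gamma(y)}y\,dw_{\pi/(2d)}(y).$$
The right side is continuous and increasing in $\gamma$, and is at most $0.85$ at $\gamma=1/(4d^2)$. Hence $\gamma_d>1/(4d^2)$.

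For $d=2$, the polynomial $y-by^2$ is nonnegative on $[0,1]$ exactly when $b\le1$. It is at most $\ell_\gamma$ exactly when $b\ge1/(2\gamma)$. So $\gamma_2=1/2$. □

Theorems 4 and 5 together give the counterpart of Theorem 3.

**Corollary 1.** *For all $1\le m<K$ and $d\ge2$, there is an instance on which every $d$-moment forecaster has vanishing probability, as $\delta\to0$, of returning $S^*$ within $\big(1+\frac M{4d^2}\big)H^*\log(1/\delta)$ pulls. For $d=2$ and $m=1$, the factor $1+\frac M{4d^2}$ can be replaced by any number smaller than $(K+1)/2$.*

## 5 Summary and Discussion

We showed that summarizing bounded arms by $d\ge2$ moments costs a worst-case factor $1+\Theta(K/d^2)$ relative to the characteristic time. For two arms, means and variances determine $H^*$ within a factor of $4$. For one best arm among many, they can miss it by a factor close to $K/2$, and no valid refinement of the empirical Bernstein intervals based on those two moments avoids this. Any fixed number of further moments improves only the constant in front of $K$. With about $2\sqrt K$ moments, MGapE has complexity at most $50H^*$ in both settings.

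Our results have several limits. They concern exact identification. The hard instances have small gaps and means close to an endpoint of the range. Theorem 4 is asymptotic in $\delta$ and covers stopping rules based on per-arm confidence bounds. In the fixed-budget setting, $H^*$ serves as a benchmark that is attainable up to a constant, and we do not claim that it is optimal there. It would be interesting to extend Theorem 5 to a positive accuracy $\epsilon$, and to determine the asymptotic value of $d^2\gamma_d$.

## A Technical Lemmas

Lemmas 5 and 6 are Lagrangian forms of the duality in [11]. We prove them in the form that we need.

**Lemma 5.** *(a) On any reward range $[b_0,b_1]$,*
$$F^-_\pi(z)\ge x+\mathbb E_\pi\ell_z(X-x)\ \text{ if }x-b_0\le z,\qquad F^+_\pi(z)\le x-\mathbb E_\pi\ell_z(x-X)\ \text{ if }b_1-x\le z.$$
*(b) On the range $[0,1]$, the first inequality is an equality for some $x\in[0,\min(z,1)]$.*

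*Proof.* (a) The function $g=1+(X-x)/z$ is nonnegative on the range. For every $P$, Jensen's inequality gives
$$\mathbb E_\pi\log g\le\mathrm{KL}(\pi,P)+\log\mathbb E_Pg\le\mathrm{KL}(\pi,P)+(\mu(P)-x)/z .$$
This is the first inequality. The second follows by reflection.

(b) Let $b\ge0$ be the smallest number with $\mathbb E_\pi\frac z{X+b}\le1$. If $b>0$, equality holds. If $b=0$, then $\pi(\{0\})=0$. Let $P$ have density $z/(X+b)$ with respect to $\pi$, with any remaining mass placed at $0$. Then $x:=\mu(P)=z-b$ lies in $[0,\min(z,1)]$, and $z\,\mathrm{KL}(\pi,P)=\mathbb E_\pi\ell_z(X-x)$. □

**Lemma 6.** *Let $i\in S^*$ and $j\notin S^*$.*

*(a) On any reward range, if $F^-_{\nu_i}(z_i)-F^+_{\nu_j}(z_j)\ge g>0$, then Eq. 1 holds whenever $N_i\ge z_i/g$ and $N_j\ge z_j/g$.*

*(b) On the range $[0,1]$, if Eq. 1 holds, then $F^-_{\nu_i}(N_i/\theta)-F^+_{\nu_j}(N_j/\theta)\ge1/\theta$ for some $0<\theta\le N_i+N_j$.*

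*Proof.* (a) If $\mu(P)\le\mu(Q)$, then
$$z_i\mathrm{KL}(\nu_i,P)+z_j\mathrm{KL}(\nu_j,Q)\ge F^-_{\nu_i}(z_i)-\mu(P)+\mu(Q)-F^+_{\nu_j}(z_j)\ge g .$$

(b) Let $V(s)$ be the infimum of the left side of Eq. 1 subject to $\mu(P)-\mu(Q)\le s$. This function is convex, with $V(0)\ge1$ and $V(\mu_i-\mu_j)=0$.

Replace $(P,Q)$ by $\big((1-\beta)P+\beta\delta_0,\ (1-\beta)Q+\beta\delta_1\big)$. This changes a difference of means $s$ into $(1-\beta)s-\beta$, and increases each divergence by at most $-\log(1-\beta)$. Hence $V$ is finite on $(-1,\infty)$, and
$$V(-\beta)\le V(0)-(N_i+N_j)\log(1-\beta).$$
So $V$ has a subgradient $-\theta$ at $0$ with $0<\theta\le N_i+N_j$. For all $P$ and $Q$, we then have
$$N_i\mathrm{KL}(\nu_i,P)+N_j\mathrm{KL}(\nu_j,Q)+\theta\big(\mu(P)-\mu(Q)\big)\ge V(0)\ge1 .$$
Divide by $\theta$ and take the infimum over $P$ and $Q$. □

The last lemma shows that a long sample from $\pi$ has exactly the same empirical moments as a sample that is as hard to certify as any given twin of $\pi$.

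**Lemma 7.** *Let $X(1),X(2),\dots$ be independent samples from $\pi\in\mathcal P$. Almost surely, the following holds for every twin $\pi'$ of $\pi$, every $P$ with $\mathrm{KL}(\pi',P)<\infty$, and every $\beta\in(0,1/2)$. There are $r$ and $s_0$ such that, for each $s\ge s_0$, there exist $\widehat\pi_s,P_s\in\mathcal P$ with these properties:*

1. *$\widehat\pi_s$ has at most $r$ atoms, and its weights are multiples of $1/s$.*
2. *$\widehat\pi_s$ is a twin of the empirical distribution of $X(1),\dots,X(s)$.*
3. *$\mathrm{KL}(\widehat\pi_s,P_s)\le\mathrm{KL}(\pi',P)$ and $|\mu(P_s)-\mu(P)|\le2\beta$.*

*Proof.* We work on the almost sure event that the empirical moments converge and, if $\pi$ has finite support, that the empirical frequencies converge. We use Richter's theorem [17]: for any probability measure and finitely many integrable functions, some finitely supported probability measure gives these functions the same integrals.

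**Step 1: Reduction to finitely supported $\pi'$.** Write $P=g\pi'+P^\perp$, with $g>0$ and $P^\perp$ singular with respect to $\pi'$. Choose a finitely supported $\pi''$ that agrees with $\pi'$ on the integrals of $X,\dots,X^d$, $g$, $Xg$ and $\log g$. Then $P''=g\pi''+P^\perp$ is a distribution with mean $\mu(P)$, and
$$\mathrm{KL}(\pi'',P'')\le-\mathbb E_{\pi''}\log g=\mathrm{KL}(\pi',P).$$
We may therefore assume that $\pi'$ has finite support.

**Step 2: Properties 1 and 2 can be achieved with $\widehat\pi_s\ge(1-2\beta)\pi'$.** Consider the moment vector of $\pi$ in the compact convex set of all moment vectors in $\mathbb R^d$.

*Case 1: The vector is on the boundary.* A supporting hyperplane gives a nonzero polynomial of degree at most $d$ that is nonnegative on $[0,1]$ and has integral zero under $\pi$ and $\pi'$. Both distributions are supported on its roots, of which there are at most $d$. Equality of moments then forces $\pi'=\pi$. We take $\widehat\pi_s$ to be the empirical distribution itself.

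*Case 2: The vector is in the interior.* Pick $d$ distinct points of $(0,1)$ outside the support of $\pi'$. The vector is a proper convex combination of the moment vector of the uniform distribution on these points and some other moment vector. So $\pi$ has a finitely supported twin $\pi_0$ that charges all $d$ points.

Round the weights of $(1-\beta)\pi'+\beta\pi_0$ to multiples of $1/s$ that sum to one, changing each by at most $1/s$. The Jacobian of the first $d$ moments with respect to the positions of the $d$ chosen atoms is a rescaled Vandermonde matrix, and so is invertible. By the implicit function theorem, for large $s$ a small displacement of these atoms makes the moments equal to the observed empirical moments. The resulting distribution $\widehat\pi_s$ dominates $(1-2\beta)\pi'$ for large $s$.

**Step 3: Property 3.** Write $\widehat\pi_s=(1-2\beta)\pi'+2\beta\sigma_s$ with $\sigma_s\in\mathcal P$, and set $P_s=(1-2\beta)P+2\beta\sigma_s$. The bound on the means is immediate. The bound on the divergence follows from its joint convexity. □

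## B Extensions

Lemma 1 also quantifies the convergence theorem of Honda & Takemura [12]. For $\mu(\pi)<x<1$, let $D(\pi,x)=\inf\{\mathrm{KL}(\pi,Q):\mu(Q)\ge x\}$. Their index $D^{(d)}(\pi,x)$ is the infimum of $D(\pi',x)$ over the twins $\pi'$ of $\pi$. By [12, Proposition 1],
$$D(\pi,x)=\sup_{z\ge1-x}\frac{\mathbb E_\pi\,\ell_z(x-X)}z .$$
For a twin $\pi'$ and $z\ge1-x$, Lemma 1 gives $\mathbb E_{\pi'}\ell_{z^+}(x-X)\ge\mathbb E_\pi\ell_z(x-X)$. Moreover, $z^+/z\le1+2\omega_d/(1-x)$. Hence, for every such $\pi$ and every $d\ge2$,
$$D^{(d)}(\pi,x)\le D(\pi,x)\le\Big(1+\frac8{d^2(1-x)}\Big)D^{(d)}(\pi,x).$$
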